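# Stochastic Analog Networks and the Number of Coins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent networks with rational weights compute the class BPP/log\* when they may toss coins of arbitrary real bias. We fix a set of coins and ask how many coins are needed to reproduce its power exactly, with no language gained or lost. We prove that every finite or countable set of coins is equivalent to three coins. One coin is not enough: some pair of coins yields precisely the recursive languages of BPP/log\*, and no single coin does. Two coins are enough whenever the digits of the given probabilities can be read by sampling, and they are always enough if P = NP. Relative to a random oracle, however, three coins are necessary. The obstruction is that the four-dimensional cube is not a planar graph.

## 1. INTRODUCTION

Siegelmann [Sie99] showed that analog recurrent networks with rational weights and real-biased coins recognize, in polynomial time, the nonuniform class BPP/log\*. This class is a union over all possible coins. A particular device comes with a particular set $S$ of probabilities, and the languages available to it form a countable class $\mathrm{BPP}[S]$. The notation comes from [Sie99, Section 6], where several probabilities are admitted so that neurons may differ in their random behavior. We ask whether their number matters: *how many coins are needed to obtain exactly the class* $\mathrm{BPP}[S]$?

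A first guess is that one coin suffices. The digits of finitely many probabilities can be packed into a single probability, in a code that sampling can read, and the new coin does everything that the old ones did. But it may do more, because it reveals digits that no bounded-error computation could extract from the old coins. The opposite guess, suggested by topological dimension, is that each additional coin produces new classes. We show that both guesses are wrong.

### 1.1. *Stochastic Networks*

A rational network has finitely many neurons, whose vector of activations evolves by

$$x(t+1)=\sigma\big(Ax(t)+Bu(t)+b\big).$$

Here $A,B,b$ are rational, $u(t)$ is the vector of binary inputs, and $\sigma$ clips each coordinate to $[0,1]$. In a stochastic network over $S$, some input lines carry independent coin tosses with probabilities taken from $S$.

By [Sie99, Lemma 6.2], bounded-error rational networks over a finite set $S$ and bounded-error Turing machines over $S$ simulate each other with polynomial overhead. We therefore argue with machines, and our results hold equally for networks.

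### 1.2. *Main Results*

For every countable $S\subset(0,1)$ there are three probabilities $p,q,r$ such that

$$\mathrm{BPP}[S]=\mathrm{BPP}[p,q,r].$$

The number three cannot be replaced by one. A single coin either adds nothing to BPP or discloses its entire bias through some language. Two coins need not behave in this way.

The least number of coins that always suffices is thus two or three. We do not decide unconditionally which it is, but we show what a decision would involve. It is two if P = NP. It is three under a derandomization hypothesis combined with a hardness hypothesis, both of which hold relative to a random oracle. In particular, no relativizing argument can improve our bound of three.

### 1.3. *Related Models*

Earlier work on real coins mainly compares them with advice. Ord and Kieu [OK04] recover the digits of a bias when there is no time bound. Aaronson and Drucker [AD11] study advice coins in polynomial space. Cabessa and Strozecki [CS23] refine [Sie99] to an infinite hierarchy between BPP and BPP/log\*, graded by the Kolmogorov complexity of the probability. We know of no earlier treatment of the exact replacement of one set of coins by another.

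The closest ideas come from computability theory. Miller [Mil04] studied which sets are computable from a point of a metric space. McNicholl and Rute introduced a truth-table reducibility between such points, which was developed by Kihara [Kih18]. Their reductions have closed domains, as our machines do, and each increase in dimension gives new degrees [Kih18, Corollary 2.7]. When points are compared by the languages they decide in polynomial time, we find that the growth stops by dimension three.

Our constructions have topological ancestors. The three-coin construction is modeled on the Menger curve and its maps with connected fibers onto spaces of higher dimension, due to Anderson and Wilson [Wil72]. The two-coin construction is a quantitative planar embedding of snake-like continua [Bin51], carried out with maps of Hénon's form [Hen76]. The strategy of either destroying a machine's error bound or simulating the machine is familiar from generic oracles [BI87].

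### 1.4. *Organization of the Paper*

Section 2 defines the classes, and Section 3 gives the tool common to our constructions. The theorems are stated in Section 4. Sections 5–7 treat one, two and three coins. Section 8 proves the lower bound for two coins.

## 2. PRELIMINARIES: COMPUTATIONAL CLASSES

Distances are measured in the maximum norm, and "countable" includes finite.

### 2.1. *Machines with Real Coins*

A *$d$-coin machine* $M$ has a nondecreasing polynomial clock $T(n)\ge n+1$. In each step it may toss a fair coin or one of $d$ other coins. Let $a_M(\omega,c)$ be its probability of accepting $\omega$ when these coins have probabilities $c\in[0,1]^d$.

DEFINITION 2.1. $M$ *decides $L$ at $c$* if $a_M(\omega,c)\ge 2/3$ for $\omega\in L$ and $a_M(\omega,c)\le 1/3$ for $\omega\notin L$. It is *valid at $c$* if it decides some language there. The languages decided at $c$ form $\mathrm{BPP}[c]$. For $S\subset(0,1)$, the class $\mathrm{BPP}[S]$ is the union of $\mathrm{BPP}[c]$ over finite tuples $c$ from $S$.

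The fair coin is only a convenience, since any coin with probability in $(0,1)$ can simulate it [vN51].

The function $a_M(\omega,\cdot)$ is a polynomial with rational coefficients, computable from $\omega$. Coupling two runs toss by toss gives

$$|a_M(\omega,c)-a_M(\omega,c')|\le T(|\omega|)\,\|c-c'\|. \tag{1}$$

This is the logarithmic precision property of [Sie99]. By continuity, the set of points at which $M$ is invalid is open. By sampling, a machine with coins $c$ can find a dyadic point within $1/n$ of $c$ in time polynomial in $n$, with any fixed confidence.

The *derandomization hypothesis* says that for every $M$ there is a deterministic polynomial-time function $\tilde a_M$ satisfying

$$|\tilde a_M(\omega,y)-a_M(\omega,y)|\le 0.01$$

for all words $\omega$ and dyadic points $y$. This is the usual derandomization assumption for promise problems. It follows from P = NP, because approximate counting lies in the polynomial hierarchy [Sto85].

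### 2.2. *Advice and Legible Probabilities*

A language is in BPP/log\* if there are strings $\nu(n)$ of length $O(\log n)$, each a prefix of the next, such that a polynomial-time fair-coin machine given $\nu(n)$ decides all words of length at most $n$ with error at most $1/3$. The error bound is required only for the true advice, as in the simulations of [Sie99]. This class is also written BPP//log\* [BCT09]. It is the union of all the classes $\mathrm{BPP}[S]$ [Sie99, Theorem 2].

DEFINITION 2.2. A probability $p$ is *legible* if a machine with the coin $p$ can, given $m$, output $\lfloor 2^mp\rfloor$ with probability at least $2/3$ in time $2^{O(m)}$.

This holds whenever the distance from $2^mp$ to the integers is at least $2^{-O(m)}$. Hence every irrational non-Liouville number in $(0,1)$ is legible, and so almost every probability is legible.

For an infinite binary sequence $\alpha$, let $p_\alpha$ be the number whose binary expansion is obtained from $\alpha$ by the substitution $0\mapsto01$, $1\mapsto10$. Then $2^mp_\alpha$ stays at least $1/8$ from the integers, so $p_\alpha$ is legible.

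## 3. CONTINUA OF PROBABILITIES

A *continuum* is a nonempty compact connected set. We hide unwanted information by placing the coins inside continua, whose points a bounded-error machine cannot tell apart.

DEFINITION 3.1. A continuum $C\subset(0,1)^d$ is *accessible from $S$* if a polynomial-time machine with finitely many coins from $S$, on input $1^n$, outputs with probability at least $0.9$ a rational point within $1/n$ of $C$.

Different runs may approximate different points of $C$.

LEMMA 3.2. *Suppose that $C$ is accessible from $S$ and that $M$ is valid at every point of $C$. Then $M$ decides the same language at all points of $C$, and this language is in* $\mathrm{BPP}[S]$.

*Proof.* For each $\omega$, the set $a_M(\omega,C)$ is connected and misses $(1/3,2/3)$. It therefore lies on one side of that interval.

To find the side, use the coins from $S$, followed by rounding and clipping, to obtain a dyadic $y\in[0,1]^d$ within $1/(100T(|\omega|))$ of $C$. By (1), $a_M(\omega,y)$ is at least $0.65$ or at most $0.35$, according to the answer. Simulate $M$ at $y$ a constant number of times using fair tosses, and take the majority. ∎

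Applied to a single point, the lemma shows that $\mathrm{BPP}[s]\subseteq\mathrm{BPP}[c]$ whenever the coins $c$ can estimate the tuple $s$ to within $1/n$ in polynomial time.

LEMMA 3.3 (Selection). *Let $S=\{s_1,s_2,\dots\}$, with repetitions allowed. Let $\mathcal C$ be a nonempty family of continua in $(0,1)^d$, each accessible from $S$. Suppose that for every $C\in\mathcal C$, every open $U$ meeting $C$, and every $k$, there is $C'\in\mathcal C$ such that $C'\subseteq C\cap U$ and*

$$\mathrm{BPP}[s_1,\dots,s_k]\subseteq\mathrm{BPP}[c]\qquad\text{for all }c\in C'.$$

*Then* $\mathrm{BPP}[c]=\mathrm{BPP}[S]$ *for some $c\in(0,1)^d$.*

*Proof.* List the $d$-coin machines as $M_1,M_2,\dots$, and choose any $C_0\in\mathcal C$. At stage $k$, let $U$ be the set where $M_k$ is invalid if that set meets $C_{k-1}$, and the whole cube otherwise. The hypothesis, applied to $C_{k-1}$, $U$ and $k$, supplies $C_k$.

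By compactness there is $c\in\bigcap_k C_k$, and $\mathrm{BPP}[S]\subseteq\mathrm{BPP}[c]$. If $M_k$ is valid at $c$, then by our choice of $U$ it is valid throughout $C_{k-1}$. By Lemma 3.2 its language is in $\mathrm{BPP}[S]$. ∎

Both applications of this lemma use the following scales. For $j\ge1$ put

$$B_j=2^{2^j},\qquad h_j=1/B_j,\qquad \kappa(j)=1+\max\{e:2^e\text{ divides }j\}.$$

Level $j$ will carry information about $s_{\kappa(j)}$. The levels with $\kappa(j)=k$ recur with period $2^k$, and $B_{j+1}=B_j^2$. Consequently, for fixed $k$ and $m$ and all $n\ge2$,

$$\text{some }j>m\text{ satisfies }\kappa(j)=k\text{ and }n\le B_j\le n^{O(1)}. \tag{2}$$

## 4. THE MAIN RESULTS

### 4.1. *One Coin*

THEOREM 1. (a) $\mathrm{BPP}[p]=\mathrm{BPP}$ *for all $p\in(0,1)$ outside a meager set.*

(b) *If* $\mathrm{BPP}[p]\ne\mathrm{BPP}$*, then* $\mathrm{BPP}[p]$ *contains a language Turing equivalent to $p$.*

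### 4.2. *Two Coins*

THEOREM 2. *Let $S\subset(0,1)$ be countable. There are $p,q\in(0,1)$ with* $\mathrm{BPP}[p,q]=\mathrm{BPP}[S]$ *in each of the following cases:*

(a) *every member of $S$ is legible;*

(b) P = NP.

COROLLARY 4.1. *The class of recursive languages in* BPP/log\* *equals* $\mathrm{BPP}[p,q]$ *for some $p,q$. It does not equal* $\mathrm{BPP}[p]$ *for any $p$.*

### 4.3. *Three Coins*

THEOREM 3. *For every countable $S\subset(0,1)$ there are $p,q,r\in(0,1)$ with* $\mathrm{BPP}[p,q,r]=\mathrm{BPP}[S]$*. This holds relative to every oracle.*

For the matching lower bound we need four search problems such that solutions to three of them give no usable evidence that the fourth is solvable. Let $N=\{16,2^{16},2^{2^{16}},\dots\}$, where each element $n$ is followed by $2^n$.

DEFINITION 4.2. A *key system* is a polynomial-time decidable set of pairs $(i,z)$ with $i\in\{1,2,3,4\}$ and $|z|\in N$. For such a pair, $z$ is a *key of type $i$*. An *$i$-triple of length $n$* consists of three keys of length $n$, one of each type other than $i$.

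The system is *independent* if, for every deterministic polynomial-time test on triples, there are infinitely many $n\in N$ at which one of the following holds.

- (A) There are four keys of length $n$, one of each type, and the test rejects all four triples formed from them.
- (B) For some $i$ there is no key of type $i$ and length $n$, yet the test accepts an $i$-triple of length $n$.

THEOREM 4. *If the derandomization hypothesis holds and an independent key system exists, then some class* $\mathrm{BPP}[p,q,r]$ *is not the class of any two coins. Relative to a random oracle, both assumptions and the conclusion hold with probability one.*

**TABLE I.** Can Every Countable Set of Coins Be Replaced Exactly?

| Coins allowed | Legible sets | All sets, if P = NP | All sets, random oracle |
|---|---|---|---|
| 1 | no | no | no |
| 2 | yes | yes | no |
| 3 | yes | yes | yes |

In the proofs of Theorems 2 and 3 we assume $S\neq\emptyset$, since otherwise fair coins will do.

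## 5. ONE COIN

*Proof of Theorem* 1. Let $V_M$ be the closed set on which $M$ is valid. A closed interval of positive length contains a rational, so it is accessible without real coins. By Lemma 3.2, if such an interval lies in $V_M$, the language decided on it is in BPP.

(a) The boundary of each $V_M$ is nowhere dense. If $p$ avoids these countably many boundaries, every machine valid at $p$ is valid on an interval around $p$.

(b) Every language in $\mathrm{BPP}[p]$ is recursive in $p$, by (1). Suppose that $M$ decides a language outside BPP at $p$. Then $V_M$ contains no interval $[p-\varepsilon,p]$ or $[p,p+\varepsilon]$. Its open complement therefore contains rationals arbitrarily close to $p$ on both sides.

Call $(q,\omega,1^t)$ a *certificate* if $q\in(0,1)$ is rational, a fixed exhaustive algorithm computes $a_M(\omega,q)$ within $t$ steps, and

$$\frac13+\frac{T(|\omega|)}t\le a_M(\omega,q)\le\frac23-\frac{T(|\omega|)}t.$$

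Certificates are recognizable in polynomial time, and every rational in $(0,1)\setminus V_M$ occurs in one. By (1), a certificate guarantees $|p-q|\ge1/t$. Hence the language $K$ of certificates with $q<p$ is in $\mathrm{BPP}[p]$.

With $K$ as an oracle, we can enumerate the certificates and sort their rationals into lower and upper bounds for $p$. These bounds approach $p$ from both sides, so $p$ is recursive in $K$. ∎

*Proof of Corollary* 4.1. Let $\mathcal R$ be the class in question, and let $S=\{p_\alpha:\alpha\text{ recursive}\}$. By (1), $\mathrm{BPP}[S]\subseteq\mathcal R$.

Conversely, let $L\in\mathcal R$, and fix a machine deciding it with advice. Since $L$ is recursive, exhaustive search finds, for each $j$, an advice string of length $O(2^j)$ that works for all words of length at most $B_j$. Concatenating these strings in a self-delimiting code gives a recursive $\alpha$ with $L\in\mathrm{BPP}[p_\alpha]$. Thus $\mathcal R=\mathrm{BPP}[S]$, and Theorem 2(a) supplies two coins.

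The class $\mathcal R$ contains $\{1^{2^m}:\alpha_m=1\}$ for every recursive $\alpha$. By diagonalization, no single recursive bound on deterministic time covers all these languages. In particular, $\mathcal R\ne\mathrm{BPP}$.

If $\mathcal R=\mathrm{BPP}[p]$, then $p$ is recursive by Theorem 1(b). Every language of $\mathrm{BPP}[p]$ can then be decided, at large lengths $n$, by computing $p$ to within $2^{-n}$ and spending at most $2^{2^n}$ further steps on exhaustive simulation. This is a single recursive time bound, a contradiction. ∎

## 6. TWO COINS

### 6.1. *Legible Sets*

We prove Theorem 2(a) by constructing a family of planar continua for Lemma 3.3. Write $S=\{s_1,s_2,\dots\}$ and $b_j=\lfloor B_js_{\kappa(j)}\rfloor$.

*Step* 1: *Folded paths.* We define paths $P_j$ with vertices $0,1,\dots,\ell_j$. Each edge has a positive integer *rank*. For $d\ge1$, deleting the edges of rank at most $d$ cuts the path into *$d$-blocks*. We identify a block with the real interval that it spans. The path $P_1$ is a single vertex.

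For $j\ge2$, put $k=\kappa(j)$ and walk through $P_{j-1}$ from left to right as follows.

- Make $B_j$ left-to-right *passes*, numbered $0,\dots,B_j-1$, over each $k$-block before stepping to the next block.
- Between consecutive passes over a block, walk back to its left end. If the block is a single vertex, a pass has no steps, and going back is one stationary step.
- Give rank $k$ to every step spent going back. Give every other step the rank of the edge that it uses.

Lay out these steps as a path, and subdivide each into $B_j$ edges of the same rank. The result is $P_j$. It does not depend on $S$, and distinct passes are at least $B_j$ apart in it.

Let $g_j:[0,\ell_j]\to[0,\ell_{j-1}]$ give the position of the walk, with linear interpolation. Extend it to $\mathbb R$ by constants. It is $h_j$-Lipschitz.

A block with $v$ vertices accounts for fewer than $2B_jv$ steps, including the step that leaves it. Hence $\ell_j+1\le2B_j^2(\ell_{j-1}+1)$, and induction gives

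$$\ell_j+1\le B_j^5. \tag{3}$$

In particular, $P_j$ and $g_j$ can be constructed in time polynomial in $B_j$.

We define the *$d$-successor* of a $d$-block $I$ of $P_{j-1}$ in two cases.

- If $d\ge k$, then $I$ lies in a $k$-block. Its successor is the copy of $I$ in pass number $b_j$ over that block.
- If $d<k$, its successor is the entire part of the walk spent in $I$.

The successor is a $d$-block of $P_j$. Indeed, its interior edges have rank greater than $d$ and its bordering edges have rank at most $d$, since steps going back can occur only on its border in the first case and only in its interior in the second. The map $g_j$ takes the successor onto $I$. Moreover, if $d'\ge d$ and $I'\subseteq I$ is a $d'$-block, then the $d'$-successor of $I'$ lies in the $d$-successor of $I$.

*Step* 2: *Strips in the plane.* Define

$$\varphi_1(x,y)=\left(\tfrac12+h_2^6x,\ \tfrac12+h_2^6y\right),\qquad \varphi_j(x,y)=\left(g_j(x)+h_j^{11}y,\ x\right)\quad(j\ge2),$$

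and let $\Phi_j=\varphi_1\circ\cdots\circ\varphi_j$. Each $\varphi_j$ is a 1-Lipschitz homeomorphism of the plane. For $j\ge2$ its inverse is

$$(X,Y)\mapsto\big(Y,\ B_j^{11}(X-g_j(Y))\big),$$

which is $B_j^{12}$-Lipschitz. Since $\prod_{i\le j}B_i\le B_j^2$, the map $\Phi_j^{-1}$ is $O(B_j^{24})$-Lipschitz. Both $\Phi_j$ and its inverse can be evaluated at a dyadic point in time polynomial in $B_j$ and the length of the argument.

For an interval $I=[a,b]$ between vertices of $P_j$, define the *strip*

$$R_j(I)=\Phi_j\big([a-1,b+1]\times[-1,\ell_{j+1}+1]\big).$$

It is a continuum, and it is the union of the strips $R_j(\{x\})$ over the vertices $x\in I$.

By (3), $|h_j^{11}y|\le h_j$ for $y\in[-1,\ell_{j+1}+1]$. So if $x$ is within 1 of an interval $J$, the first coordinate of $\varphi_j(x,y)$ is within $2h_j<1$ of $g_j(J)$. Therefore

$$g_j(J)\subseteq I\quad\Longrightarrow\quad R_j(J)\subseteq R_{j-1}(I). \tag{4}$$

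In particular, all strips lie in $R_1(\{0\})\subset(0,1)^2$.

For a vertex $x$ and $j\ge3$ we also have

$$\operatorname{diam}R_j(\{x\})\le4h_j. \tag{5}$$

To see this, take two points of the defining rectangle. After $\varphi_j$, their coordinates differ by at most $4h_j$ and $2$. After $\varphi_{j-1}$, they differ by at most $4h_{j-1}h_j+2h_{j-1}^{11}\le4h_j$ and $4h_j$. The remaining maps do not increase distances.

*Step* 3: *The family.* Given a $d$-block $I$ of $P_m$, put $I_m=I$ and let $I_j$ be the $d$-successor of $I_{j-1}$ for $j>m$. By (4),

$$C(I,m,d)=\bigcap_{j\ge m}R_j(I_j)$$

is a decreasing intersection of continua, and hence a continuum. Let $\mathcal C$ consist of all these sets. Fix $C=C(I,m,d)$. We check the three properties required by Lemma 3.3.

*Refinement.* Let $j\ge m$, and let $x$ be a vertex of $I_j$. If $d'\ge d$ is at least every rank in $P_j$, then $\{x\}$ is a $d'$-block. The nesting of successors gives

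$$C(\{x\},j,d')\subseteq C\cap R_j(\{x\}). \tag{6}$$

If an open set $U$ contains a point $c\in C$, choose $j$ large and then $x\in I_j$ with $c\in R_j(\{x\})$. By (5), the continuum in (6) lies in $C\cap U$. The parameter $d'$ may be as large as we wish.

*Accessibility.* The interval $I_j$ depends only on those $b_i$ with $i\le j$ and $\kappa(i)\le d$. By legibility and repetition, the coins $s_1,\dots,s_d$ compute it with high probability in time polynomial in $B_j$. Output $\Phi_j(x,0)$ for any vertex $x\in I_j$. By (5) and (6), this point is within $4h_j$ of $C$.

*Decoding.* Let $c\in C$, and let $j>m$ satisfy $\kappa(j)=k\le d$. The first coordinate of $\Phi_j^{-1}(c)$ is within 1 of $I_j$, which lies in a pass numbered $b_j$. With the coins $c$, we can estimate that coordinate to within 1 in time polynomial in $B_j$. Passes are at least $B_j\ge16$ apart, so the pass nearest to the estimate has number $b_j$. This gives $s_k$ to within $h_j$. By (2) and Lemma 3.2, $\mathrm{BPP}[s_1,\dots,s_d]\subseteq\mathrm{BPP}[c]$.

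Lemma 3.3 now proves Theorem 2(a). ∎

### 6.2. *Arbitrary Sets*

The next construction is also used in Section 8. Assume the derandomization hypothesis, and fix a $d$-coin machine $M$ and a length $n$. Divide $[0,1]^d$ into closed *cells* of side $\eta$, the largest power of two not exceeding $1/(100T(n))$. There are polynomially many cells.

A word $\omega$ of length at most $n$ *colors* the cell with center $y$ by 0 if $\tilde a_M(\omega,y)\le0.4$, and by 1 if $\tilde a_M(\omega,y)\ge0.6$. Otherwise it leaves the cell blank. For a set $\Omega$ of such words, an *$\Omega$-region* is a connected component of the union of the cells that no word of $\Omega$ leaves blank.

LEMMA 6.1. (i) *No word gives opposite colors to intersecting cells.*

(ii) *If $M$ decides $L$ at $c$, all cells within distance $\eta$ of $c$ belong to one $\Omega$-region. Each $\omega\in\Omega$ colors all cells of that region by* 1 *if $\omega\in L$, and by* 0 *otherwise.*

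*Proof.* The centers of intersecting cells are at most $\eta$ apart, so their values of $\tilde a_M$ differ by at most $0.03$. This proves (i).

A cell within $\eta$ of $c$ has its center within $3\eta/2$ of $c$. Its value of $\tilde a_M$ is thus within $0.025$ of $a_M(\omega,c)$, and it receives the stated color. These cells cover the connected set of points of the cube within $\eta$ of $c$, and each of them meets that set. They therefore lie in one region. By (i), the color is constant on the region. ∎

Consequently, if $M$ is valid at $c$ and the $\Omega$-regions can be listed in polynomial time, the coins $c$ identify the region containing $c$ in polynomial time.

*Proof of Theorem* 2(b). Assume P = NP. Let $M$ decide $L$ at a finite tuple $s$ from $S$, and take $\Omega$ to be all words of length at most $n$. Whether some such word leaves a given cell blank is an NP question, so the regions can be listed in time polynomial in $n$.

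For $n=B_j$, let $w_j$ be the fixed-length binary name of the first cell in the region containing $s$. It has length $\Theta(2^j)$, and the coins $s$ compute it in time polynomial in $B_j$. Put $\alpha=w_1w_2\cdots$ and $r_L=p_\alpha$.

The coins $s$ compute $m$ digits of $r_L$ in time $2^{O(m)}$. Also $L\in\mathrm{BPP}[r_L]$: on input $\omega$, read $w_j$ for the least $j$ with $B_j\ge|\omega|$, and output the color that $\omega$ gives to the cell $w_j$.

Thus $S'=\{r_L:L\in\mathrm{BPP}[S]\}$ is a countable set of legible probabilities with $\mathrm{BPP}[S']=\mathrm{BPP}[S]$. Apply part (a). ∎

## 7. THREE COINS

We now prove Theorem 3. The digits of the given probabilities may be unavailable, so we encode them by continuous shifts. In three dimensions, the edges of a cubic lattice form a connected set, and yet every point of that set reveals a diagonal shift of the lattice.

Write $S=\{s_1,s_2,\dots\}$ and put

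$$u_j=\frac{1+s_{\kappa(j)}}3,\qquad \Lambda_j=h_j\big(\mathbb Z^3+(u_j,u_j,u_j)\big).$$

For a continuum $X\subset\mathbb R^3$, let $F_j(X)$ be its closed $h_j$-neighborhood. Let $W_j(X)$ be the union of the edges of all closed elementary cubes of $\Lambda_j$ that meet $X$.

Both sets are continua. For $W_j(X)$, the cubes meeting $X$ have a connected intersection graph, and two intersecting cubes share a vertex. Both operations preserve inclusion and move $X$ by at most $h_j$ in the Hausdorff metric. Also $W_j(X)\subseteq F_j(X)$.

For $x\in\mathbb R^3$, $m\ge0$ and $d\ge1$, put $X_m=\{x\}$, and for $j>m$ put

$$X_j=\begin{cases}W_j(X_{j-1})&\text{if }\kappa(j)\le d,\\ F_j(X_{j-1})&\text{if }\kappa(j)>d.\end{cases}$$

Call $j$ *active* in the first case. Every odd $j>m$ is active. The sets $X_j$ converge in the Hausdorff metric to a continuum $C(x,m,d)$, and

$$\operatorname{dist}_H\big(X_j,C(x,m,d)\big)\le\sum_{i>j}h_i\le2h_{j+1}. \tag{7}$$

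Let $\mathcal C$ consist of those limits that lie in $(0,1)^3$. It is nonempty: take $x$ to be the center of the cube and $m=1$. Fix $C=C(x,m,d)\in\mathcal C$.

*Refinement.* Let $U$ be open and $c\in C\cap U$. For large $m'$, choose $x'\in X_{m'}$ within $2h_{m'+1}$ of $c$, and take any $d'\ge d$. Let $X'_j$ be the sets defining $C'=C(x',m',d')$.

Every level beyond $m'$ that is active for $C$ is active for $C'$. Monotonicity and the inclusion $W_j\subseteq F_j$ therefore give $X'_j\subseteq X_j$ for all $j\ge m'$. Hence $C'\subseteq C$. By (7), all of $C'$ is within $4h_{m'+1}$ of $c$, so $C'\subseteq U$ if $m'$ is large enough.

*Accessibility.* At the first active level $j_0$, the set $X_{j_0}$ contains a vertex of $\Lambda_{j_0}$. Build its three integer lattice coordinates into the machine. On input $1^n$, choose the least active $J$ with $B_J\ge n$, and estimate $s_1,\dots,s_d$ to within $h_J/10$. The position of any vertex of an active lattice can now be estimated from its integer coordinates to within $h_J/10$.

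Suppose we hold the integer coordinates of a vertex $v\in\Lambda_j\cap X_j$, and let $j'\le J$ be the next active level. Choose a vertex $v'\in\Lambda_{j'}$ whose estimated position is nearest to that of $v$. Then

$$\|v'-v\|\le h_{j'}/2+h_J/5\le h_{j'},$$

so $v'$ is a vertex of an elementary cube containing $v$. Inactive levels only enlarge the set, so $v\in X_{j'-1}$. It follows that $v'\in X_{j'}$.

On reaching level $J$, output the estimated position of the vertex. By (7), it is within $h_J/10+2h_J^2\le1/n$ of $C$. The running time is polynomial in $n$.

*Decoding.* Let $c\in C$, and let $j\ge2$ be active. By (7), $c$ is within $2h_j^2$ of a point on an edge of $\Lambda_j$. Two coordinates of that point lie in $h_j(\mathbb Z+u_j)$.

Use the coins $c$ to obtain an estimate $\tilde c$ within $h_j^2$ of $c$. Since $u_j\in(1/3,2/3)$ and $3h_j<1/3$, at least two of the fractional parts of

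$$B_j\tilde c_1,\qquad B_j\tilde c_2,\qquad B_j\tilde c_3$$

are within $3h_j$ of $u_j$. The median of the three fractional parts is then also within $3h_j$ of $u_j$. This gives $s_{\kappa(j)}$ to within $9h_j$ in time polynomial in $B_j$. By (2) and Lemma 3.2, $\mathrm{BPP}[s_1,\dots,s_d]\subseteq\mathrm{BPP}[c]$.

Lemma 3.3 now supplies the three coins. The argument is unchanged if all machines have access to the same oracle. ∎

## 8. AN OBSTRUCTION IN THE PLANE

We prove Theorem 4 in two steps. First we construct, under its assumptions, four coins that are not equivalent to two. Theorem 3 then replaces them by three. Second, we verify the assumptions for a random oracle.

We use van Kampen's theorem ([vK32]; see [Mat03, Section 5.1]): *every continuous map of the complete graph $K_5$ into the plane sends some two edges without a common endpoint to intersecting curves.*

### 8.1. *Four Coins with Keys*

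Assume the derandomization hypothesis, and fix an independent key system. Encode $(i,z)$ as a word of length $|z|+2$.

Call $s\in(0,1)^4$ *admissible* if $ns_i$ is within $1/4$ of an integer whenever there is a key of type $i$ and length $n$. For admissible $s$, sampling shows that

$$L_s=\{(i,z): z\text{ is a key of type }i\text{ and the integer nearest to }|z|s_i\text{ is odd}\}$$

belongs to $\mathrm{BPP}[s]$.

Let $D$ be a two-coin machine valid at $c$. A triple $\tau$ of length $n$ is a set of three words of length $n+2$. It therefore defines $\tau$-regions for $D$ at that length, as in Section 6.2. By Lemma 6.1, the language

$$K(D,c)=\{(\tau,Q):\tau\text{ is a triple and }Q\text{ is a cell of the }\tau\text{-region containing }c\}$$

belongs to $\mathrm{BPP}[c]$.

For a four-coin machine $E$, say that $(D,E)$ *fits* $s$ if, for some $c$, the machine $D$ decides $L_s$ at $c$ and $E$ decides $K(D,c)$ at $s$. If $\mathrm{BPP}[s]=\mathrm{BPP}[c]$ for a pair of coins $c$, then some $(D,E)$ fits $s$. We construct an admissible $s$ that no pair fits.

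LEMMA 8.1. *Fix $(D,E)$ and a dyadic $y\in(0,1)^4$. For infinitely many $n\in N$ there is a point $y'\in(y+[0,1/n]^4)\cap2^{-n}\mathbb Z^4$ such that:*

(i) *$ny'_i$ is an integer whenever there is a key of type $i$ and length $n$;*

(ii) *$(D,E)$ fits no admissible $s$ with $\|s-y'\|\le2^{1-n}$.*

*Proof.* Consider only $n\in N$ so large that $ny$ has even integer coordinates and $y+[0,1/n]^4\subset(0,1)^4$. For $v\in\{0,1\}^4$ and a triple $\tau$ of length $n$, put

$$y_v=y+v/n,\qquad \Gamma(\tau,v)=\{Q:\tilde a_E((\tau,Q),y_v)\ge1/2\}.$$

Define a test that accepts an $i$-triple $\tau$ if $\Gamma(\tau,v)\ne\Gamma(\tau,v')$ for some $v,v'$ differing only in coordinate $i$. This test runs in deterministic polynomial time. Take a large $n$ at which (A) or (B) of Definition 4.2 holds for it.

*Case* (B). The test accepts an $i$-triple $\tau$, and type $i$ has no key of length $n$. For some cell $Q$ and some segment $y_vy_{v'}$ in direction $i$, the function $a_E((\tau,Q),\cdot)$ is at most $0.51$ at one end and at least $0.49$ at the other. At some point of the segment its value is therefore in $[0.49,0.51]$.

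Let $y'$ be a nearest point of $2^{-n}\mathbb Z^4$ on the segment. For large $n$, inequality (1) makes $E$ invalid at every $s$ within $2^{1-n}$ of $y'$, which gives (ii). Only coordinate $i$ of $ny'$ can fail to be an integer, which gives (i).

*Case* (A). There are keys $z_1,\dots,z_4$, and the test rejects each triple $\tau_i$ obtained by omitting $z_i$. Every $y_v$ satisfies (i). Suppose that none satisfies (ii). Then for each $v$ there is an admissible point $s^v$ within $2^{1-n}$ of $y_v$ that $(D,E)$ fits. Let $c^v$ be a corresponding point of the plane.

The word $(j,z_j)$ is in $L_{s^v}$ exactly when $v_j=1$. By Lemma 6.1, for $j\ne i$, this word gives the color $v_j$ to the $\tau_i$-region containing $c^v$.

Since $E$ decides $K(D,c^v)$ at $s^v$, inequality (1) shows, for large $n$, that $\Gamma(\tau_i,v)$ is the set of cells of that region. The test rejects $\tau_i$. Hence, for every edge $vv'$ of the four-dimensional cube in direction $i$, the points $c^v$ and $c^{v'}$ lie in the same $\tau_i$-region. Join them by a curve inside that region. We obtain a drawing of the cube's graph in the plane.

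Two edges of the cube without a common vertex have a coordinate $j$ that is constantly 0 on one and constantly 1 on the other. Their curves run through cells to which $(j,z_j)$ gives opposite colors. By Lemma 6.1(i), the curves are disjoint.

Now take the five vertices $0,e_1,e_2,e_3,e_4$, where the $e_i$ are the unit vectors. Join $0$ directly to each $e_i$, and join $e_i$ to $e_j$ through $e_i+e_j$. This is a subdivision of $K_5$, in which edges without a common endpoint become vertex-disjoint paths. Its drawing contradicts van Kampen's theorem. Hence some $y_v$ satisfies (ii). ∎

List all pairs $(D,E)$, and start with $y^0=(\frac12,\frac12,\frac12,\frac12)$. Apply Lemma 8.1 to the $r$th pair and to $y^{r-1}$, obtaining $y^r$ at a length $n_r$, with $n_1<n_2<\cdots$. The points $y^r$ converge to some $s\in(0,1)^4$, and

$$\|s-y^r\|\le 2/n_{r+1}. \tag{8}$$

To check admissibility, suppose there is a key of type $i$ and length $n$. Choose $r$ with $n_r\le n<n_{r+1}$, where $n_0=0$. Then $ny_i^r$ is an integer. This is immediate if $r=0$, and follows from (i) if $n=n_r$. In the remaining case it holds because $2^{n_r}$ divides $n$. Moreover, (8) gives $n\|s-y^r\|\le2n/2^n\le1/4$. So $s$ is admissible.

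For $r\ge1$, (8) also gives $\|s-y^r\|\le2^{1-n_r}$. By (ii), no pair fits $s$. Together with Theorem 3, this proves the first assertion of Theorem 4. The proof relativizes.

### 8.2. *Random Oracles*

Let the oracle $O$ contain each word independently with probability $1/2$.

LEMMA 8.2. *With probability one, relative to $O$, the derandomization hypothesis holds and an independent key system exists.*

*Proof.* For derandomization we use the argument of Bennett and Gill [BG81]. Given $(\omega,y)$ of total length $\ell$, simulate $M$ at $y$ on $\omega$ a total of $10^4\ell$ times, and output the frequency of acceptance. Take the fair tosses from distinct positions of $O$, at a polynomial length greater than any that $M$ can query.

By Hoeffding's inequality, the error exceeds $0.01$ with probability at most $2e^{-2\ell}$. This is summable over all inputs. Almost surely there are only finitely many errors, and a finite table corrects them. There are countably many machines, so the hypothesis holds almost surely.

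For the keys, assign to each $(i,z)$ with $|z|=n\in N$ its own $n$ words of length $2n+2$, by appending the $n$-bit numerals $0,\dots,n-1$. Declare $z$ a key of type $i$ if all these words are in $O$. These events are independent and have probability $2^{-n}$.

Fix a clocked test and a large $n\in N$, and condition on all of $O$ outside length $2n+2$. Let $H$ be the event that each type has exactly one key of length $n$. Let $H_i$ be the event that type $i$ has none and each other type has exactly one. For a given type, the probabilities of no key and of exactly one key are both at least $1/4$. Thus each of these five disjoint events has probability at least $4^{-4}$.

Let $x_i$ and $x_i'$ be the probabilities that the test accepts the unique $i$-triple, conditioned on $H$ and on $H_i$ respectively. Draw $O$ conditioned on $H_i$, choose $z$ uniformly, and insert the $n$ words of $(i,z)$. The result has the distribution conditioned on $H$. The run of the test changes only if it queries one of those words, which has probability at most $n^{O(1)}2^{-n}$. Hence $x_i\le x_i'+1/8$ for large $n$.

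The probability that (A) or (B) holds at $n$ is consequently at least

$$4^{-4}\Big(1-\sum_i x_i+\sum_i x_i'\Big)\ge\frac1{512}.$$

For large $n$, this event depends only on words of length less than $2^n$. The bound at each large element of $N$ therefore remains true when we condition on the outcomes at earlier large elements. The probability of avoiding both (A) and (B) at $r$ consecutive large elements is at most $(511/512)^r$. So, almost surely, (A) or (B) holds infinitely often. There are countably many tests, and the key system is almost surely independent. ∎

This completes the proof of Theorem 4.

*Remark* 8.3. Under the assumptions of Theorem 4, the class constructed in Section 8.1 is not $\mathrm{BPP}[S]$ for any set $S$ of legible probabilities. Otherwise a countable subset of $S$ would generate it, and Theorem 2(a) would give two coins. Thus, although real coins and logarithmic prefix advice have the same total power, under these assumptions there are three coins that are equivalent to no family of advice sequences.
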